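# Offset-free model predictive control of stable plants: an exact condition on plant-model mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offset-free model predictive control (MPC) is known to be stable when plant-model mismatch is sufficiently small. We determine which mismatch can be tolerated for open-loop exponentially stable nonlinear plants with box-constrained inputs and an output disturbance model. The model is also stable, and the minors of its steady-state gain matrix have fixed signs, as they do for any linear model. With a staged target update, the controller can be tuned to be globally and robustly exponentially stable for every ranked list of setpoints, limits, and single-variable convex objectives if and only if each nonzero minor of the model gain has the same sign in the plant at every operating point. The size of the gain errors and all errors in the dynamics affect only how slow the tuning must be. A minor of the wrong sign produces, for some list and every tuning, a steady state with offset from an attainable setpoint. If the zero minors also agree, the controller converges to the true optimum of the plant for that list. For linear models and the usual target update, the exact mismatch margin is the least singular value among the nonsingular square submatrices of the gain matrix.

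## 1 Introduction

Offset-free model predictive control (MPC) corrects a wrong model with an integrating disturbance. An estimator updates the disturbance, a steady-state target problem (SSTP) selects an operating point of the corrected model, and a regulator steers toward that point. In the process industries the SSTP works through a ranked list of limits, setpoints, and economic objectives. Operators edit the list online, and the selected point usually lies on several constraints (Qin and Badgwell, 2003). The models are often crude, so it is natural to ask how wrong they may be.

Muske and Badgwell (2002), Pannocchia and Rawlings (2003), and Morari and Maeder (2012) showed that offset vanishes provided the closed loop converges. Kuntz and Rawlings (2024) removed this proviso for nonlinear, possibly unstable, plants. They assume attainable setpoints, backed-off output constraints, Lipschitz targets, and an estimator with a Lyapunov function. Their theorem is regional and holds for sufficiently small mismatch, whose quantification they leave open. More recently, Moldenhauer et al. (2026) gave sufficient mismatch bounds for optimal regulators. Köhler (2026) allowed arbitrarily large parameter errors in stable plants by adapting the model. That result uses state measurements and a linear parametrization that contains the plant.

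For linear stable plants without constraints, the tolerance of integral control is governed by determinants of the steady-state gain (Davison, 1976; Morari, 1985; Campo and Morari, 1994). With constraints, the conditions we know of are sufficient ones of contraction, small-gain, or monotonicity type (Zafiriou, 1990; Heath and Wills, 2005; Colombino et al., 2019; Simpson-Porco, 2022). Forbes and Marlin (1994) test whether a given plant optimum is also optimal for a bias-corrected model. Practitioners screen the gain matrix for nearly singular submatrices and repair them (see the thesis of Sanborn). We know of no necessary and sufficient stability condition for the constrained nonlinear loop.

In this paper we give such a condition for open-loop stable plants and for stable models whose gain minors have fixed signs. The condition is that every nonzero minor of the model gain has the same sign in the plant. The main results are as follows.

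- The condition is necessary for robust stability under all ranked lists, whatever the tuning. It is sufficient, globally and without constraint back-offs, when the targets are updated slowly and in stages (Theorem 1).
- The usual target update suffices if the condition survives replacing plant outputs by model outputs (Theorem 2).
- Given the condition, the steady state is the plant's own optimum for every list with one goal per rank if and only if the zero minors agree too (Theorem 3). No plant gradients are estimated.
- For linear models, the exact norm bound on the gain error has a closed form (Theorem 4).

Several ingredients are classical. The exchange argument for the SSTP is modeled on sensitivity proofs in network and integer programming (Granot and Veinott, 1985; Cook et al., 1986). Müller et al. (2019) relate sign vectors of subspaces, signs of minors, and robust invertibility for exponential maps. The averaging formula in Lemma 5 is a two-matrix form of a least-squares identity (Ben-Tal and Teboulle, 1990). Stabilizing a matrix with widely separated gains is due to Fisher and Fuller (1958).

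Section 2 describes the controller and Section 3 the stability tools. Section 4 bounds the sensitivity of the targets, and Section 5 contains the main results. Section 6 treats linear models, Section 7 gives examples, and Section 8 discusses limitations. Proofs are in the appendices.

**Notation:** We write $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$ for the Euclidean, maximum, and spectral norms, $|x|_Q=\sqrt{x^\top Qx}$, and $\underline\sigma(A)$ for the least singular value of $A$. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$, and $A_{\cdot J}$ keeps all rows. The identity matrix is $I_n$. The first $i$ entries of a vector $\theta$ are $\theta_{\le i}$ and the rest are $\theta_{>i}$. The symbol $\partial$ denotes the Jacobian with respect to the input. For a signal, $\Delta a=a^+-a$. The constants $c\in(0,1]$ and $C\ge1$ may change from line to line, and $O(s)$ is a term of norm at most $Cs$. These constants never depend on time, on the specification, or on the gain parameter $\varepsilon$ introduced below.

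## 2 Problem statement

Consider the plant

$$x_{\rm P}^+=f_{\rm P}(x_{\rm P},u,w),\qquad y=h_{\rm P}(x_{\rm P},u,w),\tag{1}$$

with state $x_{\rm P}\in\mathbb X_{\rm P}\subseteq\mathbb R^{n_{\rm P}}$, input $u\in\mathbb U\subset\mathbb R^m$, output $y\in\mathbb R^p$, and disturbance $w$ in a compact set $\mathbb W$. The set $\mathbb U$ is a compact box with nonempty interior. The controller uses the model

$$x^+=f(x,u),\qquad y=h(x,u)+d,\tag{2}$$

with state $x\in\mathbb X\subseteq\mathbb R^{n_x}$ and integrating disturbance $d\in\mathbb R^p$. The two state spaces are unrelated.

**Assumption 1 (Open-loop stability).** The functions $f_{\rm P}$ and $h_{\rm P}$ are Lipschitz, and $f_{\rm P}$ maps into $\mathbb X_{\rm P}$. There are a Lipschitz map $x_{\rm P,s}:\mathbb U\times\mathbb W\to\mathbb X_{\rm P}$ and constants $c_0\ge1$, $\lambda_0\in(0,1)$ such that every trajectory with constant $(u,w)$ satisfies

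$$|x_{\rm P}(k)-x_{\rm P,s}(u,w)|\le c_0\lambda_0^k\,|x_{\rm P}(0)-x_{\rm P,s}(u,w)|.$$

The same holds for the model, with equilibrium map $x_s(u)$. The steady-state maps

$$P(u,w):=h_{\rm P}(x_{\rm P,s}(u,w),u,w),\qquad G(u):=h(x_s(u),u)$$

have Jacobians $\partial P$ and $\partial G$ that are continuous on $\mathbb U\times\mathbb W$ and $\mathbb U$.

We write $D(u,w):=P(u,w)-G(u)$ for the steady-state mismatch. It is not assumed to be small.

**Definition 1 (Compatibility and matching).** Let $K\in\mathbb R^{p\times m}$. A continuously differentiable map $H:\mathbb U\to\mathbb R^p$ is *compatible* with $K$ if, for every square submatrix $K_{IJ}$,

$$\det K_{IJ}\ne0\quad\Longrightarrow\quad\det K_{IJ}\,\det\partial H_{IJ}(u)>0\ \text{ for all }u\in\mathbb U.\tag{3}$$

It *matches* $K$ if, in addition, $\det K_{IJ}=0$ implies $\det\partial H_{IJ}\equiv0$. The plant has either property if $P(\cdot,w)$ has it for every $w\in\mathbb W$.

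**Assumption 2 (Model sign pattern).** The map $G$ matches some matrix $K$. If $G$ is affine, we take $K=\partial G$.

**Remark 1.** Assumption 2 holds for every linear model. It is preserved by static nonlinearities with positive derivative on individual inputs and outputs. An unstable unit is covered if it satisfies Assumption 1 after a regulatory layer is closed around it. The setpoints of that layer are then the inputs.

### 2.1 Constraints and specifications

The only hard constraint is $u\in\mathbb U$. All other requirements are goals on the variables $z=(u,y)\in\mathbb R^{m+p}$. A *goal* is a term $g_l(z_{e(l)}-b_l)$, where $g_l:\mathbb R\to\mathbb R$ is convex, $e(l)$ selects a variable, and $b_l$ is a *level*. Examples are a setpoint $|y_i-r_i|$, a limit $\max\{0,y_i-\overline y_i\}$, and a linear price.

A *specification* is a finite set of goals grouped into ordered *ranks*. Its cost $V_s(z,b)$ is the vector whose entries are the sums of the goals in each rank. To break ties, the last $m$ ranks are always the single goals $|u_j-u_{{\rm sp},j}|$, $j=1,\dots,m$.

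A specification is *simple* if each rank has one goal. Simple specifications are always *admissible*. If $G$ is affine, every specification is admissible, which includes linear programs and diagonally weighted quadratic programs. The levels $b$ may vary in time. We set $\alpha:=(b,w)$ and $|\alpha|:=|b|_\infty+|w|$.

### 2.2 Offset-free model predictive control

#### 2.2.1 Steady-state target problem

The SSTP minimizes the ranks in order:

$$T(d,b):=\operatorname*{arg\,lexmin}_{u\in\mathbb U}\ V_s\big((u,G(u)+d),b\big).\tag{4}$$

A solution exists by compactness, and it is unique by Proposition 1 below. Setpoints may be unattainable and limits may be active.

For $\bar u\in\mathbb U$ and $0\le j\le m$, let $T^j(d,\bar u,b)$ solve (4) with inputs $j+1,\dots,m$ held at their values in $\bar u$. Thus $T^0=\bar u$ and $T^m=T$. Holding an input amounts to adding a top rank $|u_i-\bar u_i|$, so $T^j$ is again the target of an admissible specification.

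#### 2.2.2 Regulator

Given a target $u_s\in\mathbb U$, let $\beta:=(u_s,d,b)$, $x_s:=x_s(u_s)$, and $y_s:=G(u_s)+d$. Fix positive definite $Q$ and $R$, weights $\omega_i\ge0$, and an exponent $q\ge1$. The stage cost is

$$\ell(x,u,\beta):=|x-x_s|_Q^q+|u-u_s|_R^q+\sum_{i=1}^p\omega_i\operatorname{dist}\big(h_i(x,u)+d_i,\,Y_i\big)^q .$$

Here $Y_i:=[\min\{\underline y_i,y_{s,i}\},\max\{\overline y_i,y_{s,i}\}]$, and the soft limits $\underline y_i,\overline y_i$ are included in $b$.

Since $y_{s,i}\in Y_i$, there is a constant $c_\ell$ with $\ell(x,u_s,\beta)\le c_\ell|x-x_s|^q$. Choose $N_f$ with $c_0\lambda_0^{N_f}\le1/2$. Following Magni et al. (2001) and Köhler (2026), we use a rollout terminal cost,

$$V_f(x,\beta):=2c_\ell\sum_{k=0}^{N_f-1}|\phi(k;x,u_s)-x_s|^q,$$

where $\phi(k;x,u_s)$ solves (2) with constant input $u_s$. For any horizon $N\ge1$, the regulator solves

$$V_N^0(x,\beta):=\min_{\mathbf u\in\mathbb U^N}\ \sum_{k=0}^{N-1}\ell(x(k),u(k),\beta)+V_f(x(N),\beta)\tag{5}$$

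subject to (2) and $x(0)=x$. It applies the first input $\kappa_N(x,\beta)$ of any minimizer.

**Remark 2.** Kuntz and Rawlings (2024) need back-offs because a quadratic terminal cost cannot dominate a linear penalty at an active constraint. Here all terms have the same degree. The choice $q=2$ gives quadratic costs, and $q=1$ gives linear penalties.

#### 2.2.3 Estimation and target update

We use the filtered output-bias estimator

$$\hat x^+=f(\hat x,u),\qquad\hat d^+=\hat d+L\big(y-h(\hat x,u)-\hat d\big)\tag{6}$$

and the input $u=\kappa_N(\hat x,(u_s,\hat d,b))$. Two target updates are considered. The *direct update* is the usual one, and allows any gain $L$:

$$u_s=T(\hat d,b).\tag{7}$$

The *staged update* uses $L=\varepsilon I_p$ with $\varepsilon\in(0,1]$, an initial target in $\mathbb U$, and

$$u_{s,j}^+=u_{s,j}+\varepsilon^{j+1}\big([T^j(\hat d,u_s,b)]_j-u_{s,j}\big),\qquad j=1,\dots,m.\tag{8}$$

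Each input target moves toward the value that is optimal when the slower inputs are held fixed. The target remains in $\mathbb U$.

## 3 Robust stability with separated time scales

A *steady state* at $\alpha=(b,w)$ is a pair $(u^*,d^*)$ with

$$u^*=T(d^*,b),\qquad d^*=D(u^*,w).\tag{9}$$

At a steady state the plant output equals its target. Let $\xi:=(x_{\rm P},\hat x,\hat d)$ be the closed-loop state, with $u_s$ appended for the staged update. Each steady state gives a closed-loop equilibrium $\xi^*$ with $x_{\rm P}=x_{\rm P,s}(u^*,w)$, $\hat x=x_s(u^*)$, $\hat d=d^*$, and $u=u_s=u^*$. This holds for both updates and every tuning.

**Definition 2 (Robust stability).** The closed loop is *robustly exponentially stable* (RES) if there are $C_\xi>0$ and $\lambda\in(0,1)$ with the following property. For every admissible specification, one can choose a steady state at each $\alpha$ so that

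$$|\xi(k)-\xi^*(\alpha(k))|\le C_\xi\lambda^k|\xi(0)-\xi^*(\alpha(0))|+C_\xi\sum_{j=0}^{k-1}\lambda^{k-1-j}|\Delta\alpha(j)|\tag{10}$$

for all initial states, all sequences $\alpha(\cdot)$, and all $k\ge0$.

The property is global, places no bound on the increments, and uses one tuning for all specifications. We establish it with two lemmas (see Appendix A for proofs).

**Lemma 1 (Separated time scales).** Let $s_0,\dots,s_n$ and $v$ be nonnegative sequences, and let $S:=\sum_is_i$. Suppose that, for fixed $0<c\le1\le C$ and $0<\varepsilon\le(c/(8C))^{n+1}$,

$$s_i^+\le(1-c\varepsilon^i)s_i+C\varepsilon^i\sum_{j<i}s_j+C\varepsilon^{i+1}S+Cv,\qquad i=0,\dots,n.\tag{11}$$

Then $S(k)\le C'\lambda^kS(0)+C'\sum_{j<k}\lambda^{k-1-j}v(j)$, where $\lambda=1-c\varepsilon^n/2$ and $C'$ depends only on $(c,C,n,\varepsilon)$.

**Lemma 2 (Nested coordinates).** Let $\Theta\subseteq\mathbb R^n$ be a closed box, possibly unbounded. Let $\Psi(\theta,\alpha)\in\mathbb R^n$ be Lipschitz, with $\theta-\Psi(\theta,\alpha)$ in a fixed compact box $\Theta_0\subseteq\Theta$ for all $\theta\in\Theta$ and all $\alpha$. Suppose that, for each $i=1,\dots,n$,

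$$\Psi_{\le i}(\theta',\alpha')=0\ \Longrightarrow\ |\theta-\theta'|\le C\big(|\Psi_{\le i}(\theta,\alpha)|+|\theta_{>i}-\theta'_{>i}|+|\alpha-\alpha'|\big).\tag{12}$$

Then $\Psi(\cdot,\alpha)$ has a unique zero $\theta^*(\alpha)$. There are Lipschitz functions $\pi_i(\theta_{>i},\alpha)$ such that $\sigma_i:=\theta_i-\pi_i(\theta_{>i},\alpha)$ satisfy

$$c|\theta-\theta^*|\le\sum_i|\sigma_i|\le C|\theta-\theta^*|,\qquad\Psi_i=a_i\sigma_i+O\Big(\sum_{j<i}|\sigma_j|\Big)\tag{13}$$

for some $a_i=a_i(\theta,\alpha)\in[c,C]$. All constants depend only on $n$, the Lipschitz constant of $\Psi$, and the constant in (12).

## 4 Target selection under mismatch

For a map $H$ compatible with $K$, define

$$\chi(H):=\max\{\|\partial H_{IJ}(u)^{-1}\|\ :\ u\in\mathbb U,\ \det K_{IJ}\ne0\},$$

with $\chi(H)=0$ if $K=0$. The next bound is the basis of the stability results (see Appendix B for a proof).

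**Proposition 1 (Target sensitivity).** Suppose Assumptions 1 and 2 hold and $H$ is compatible with $K$. For any admissible specification, let $u$ and $u'$ solve (4) at $(d,b)$ and $(d',b')$. With the residuals $\rho:=G(u)+d-H(u)$ and $\rho':=G(u')+d'-H(u')$,

$$|u-u'|\le\chi(H)\,|\rho-\rho'|+C\,|b-b'|_\infty,\tag{14}$$

where $C$ depends only on $m$, $p$, and upper bounds for $\chi(H)$ and $\|\partial H\|$.

**Remark 3.** With $H=G$ the residual is $d$. Hence $T$ and every $T^j$ are single-valued and Lipschitz, uniformly over admissible specifications. Brouwer's theorem, applied to $u\mapsto T(D(u,w),b)$, then shows that a steady state always exists. With $H=P(\cdot,w)$ and fixed levels, (14) says that the targets cannot move without changing the steady-state prediction error, whichever constraints are active.

## 5 Offset-free MPC under mismatch

### 5.1 Main result

The results of this section are proved in Appendix C.

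**Theorem 1 (Exact mismatch condition).** Suppose Assumptions 1 and 2 hold. The following are equivalent.

- (a) The plant is compatible with $K$.
- (b) For every admissible specification, the steady state is unique at each $\alpha$ and is Lipschitz in $\alpha$.
- (c) The closed loop is RES for some tuning of the direct or staged update.
- (d) The closed loop with the staged update is RES for all sufficiently small $\varepsilon>0$.

Moreover, suppose $\det K_{IJ}\det\partial P_{IJ}(u,w)<0$ for some $(I,J,u,w)$. Then there are a simple specification and a value of $\alpha$ with these properties. The specification holds the inputs outside $J$, limits those in $J$, and assigns setpoints to the outputs in $I$. The plant can attain the setpoints strictly within the limits. Nevertheless, there is a steady state with nonzero offset.

**Remark 4.** Condition (a) does not involve the dynamics or the size of the gain errors. These enter only through the bound on $\varepsilon$. That bound depends on the plant only through the constants in Assumption 1 and an upper bound on $\chi(P(\cdot,w))$. One controller therefore serves any family of compatible plants for which these constants are uniform.

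### 5.2 The direct update

The direct update also works under a stronger condition. Define the mixed maps

$$H^i(u,w):=\big(P_{\le i}(u,w),\,G_{>i}(u)\big),\qquad i=1,\dots,p.$$

**Theorem 2 (Direct update).** Suppose Assumptions 1 and 2 hold and $H^i(\cdot,w)$ is compatible with $K$ for all $i$ and $w$. Then the direct update with $L=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$ is RES for all sufficiently small $\varepsilon>0$.

**Remark 5.** Many uncertainty sets are closed under replacing a component of $P$ by the corresponding component of $G$. Entrywise and spectral norm bounds on $\partial P-\partial G$ are examples. For such a set, Theorems 1 and 2 show that the direct update can be tuned for every member if and only if every member is compatible.

### 5.3 Offset-free performance

If the loop is RES and $\Delta\alpha(k)\to0$, then $(u,y)$ approaches $(u^*,P(u^*,w))$. The plant therefore meets every setpoint and limit that its target meets. However, a wrong model might give up on a goal that the plant could attain. The next result says when this cannot happen.

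**Theorem 3 (Offset-free optimality).** Suppose Assumptions 1 and 2 hold and the plant is compatible with $K$. Let $u^*$ be the steady-state input for an admissible specification at $\alpha=(b,w)$.

- (a) Suppose the plant matches $K$. If, for some $u\in\mathbb U$, the point $(u,P(u,w))$ puts every goal in the first $t$ ranks at its minimum over $\mathbb R$, then so does $(u^*,P(u^*,w))$.
- (b) Suppose the plant matches $K$ and the specification is simple. Then $u^*$ is the unique lexicographic minimizer of the true cost $V_s((u,P(u,w)),b)$ over $\mathbb U$.
- (c) If the plant does not match $K$, then $u^*$ fails to minimize the true cost for some simple specification and some $\alpha$.

**Remark 6.** Under (b), when the requirements conflict, the controller gives up the same goals by the same amounts as it would with a perfect model. The signs of the minors of $K$, which form the oriented matroid of its graph, contain all the model information needed for this.

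## 6 Linear systems connections

Let $G$ be affine with gain $K\ne0$, as it is for a linear model, and define

$$\delta^*:=\min\{\underline\sigma(K_{IJ})\ :\ K_{IJ}\text{ square and nonsingular}\}.\tag{15}$$

**Theorem 4 (Exact mismatch margin).** Suppose Assumption 1 holds and $G$ is affine with gain $K\neq0$.

- (a) If $\|\partial P(u,w)-K\|<\delta^*$ on $\mathbb U\times\mathbb W$, then the direct update with the scalar gain $L=\varepsilon I_p$ is RES for all sufficiently small $\varepsilon>0$.
- (b) For every $\delta\ge\delta^*$, there is a static linear plant with $\|\partial P-K\|=\delta$ for which neither update is RES under any tuning. For $\delta>\delta^*$, this plant has a steady state with offset as in Theorem 1.

**Remark 7.** Exactly singular submatrices do not enter (15), but nearly singular ones do. Making a nearly singular submatrix singular can therefore enlarge the margin abruptly. This supports the practice of gain conditioning, and Theorem 3(c) identifies its cost.

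**Remark 8.** A different linear disturbance model does not remove the obstruction. Let $x^+=Ax+Bu+B_dd$ and $y=C_xx+C_uu+C_dd$, with $A$ stable, $d\in\mathbb R^p$, and the rank condition of Pannocchia and Rawlings (2003). Then $y=Ku+K_dd$ at steady state, with $K_d$ invertible. Every solution of (9) is therefore an equilibrium with zero innovation, for any observer gain.

**Remark 9.** If $K=I_m$, compatibility says that all principal minors of $\partial P$ are positive. This is the classical integrity condition of decentralized integral control (Campo and Morari, 1994).

## 7 Examples

### 7.1 Heated mixing tank

A tank receives a hot flow $u_1>0$, a cold flow $u_2>0$, and a scaled heater duty $u_3\ge0$. The feed temperatures $\vartheta_h>\vartheta_c$ are disturbances. The outputs are the total flow $F=u_1+u_2$ and the temperature $\vartheta=(\vartheta_hu_1+\vartheta_cu_2+u_3)/F$. The holdup, delays, and sensor lags are arbitrary, subject to Assumption 1. Compare

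$$\partial P=\begin{bmatrix}1&1&0\\(\vartheta_h-\vartheta)/F&(\vartheta_c-\vartheta)/F&1/F\end{bmatrix},\qquad K=\begin{bmatrix}1&1&0\\1&-1&1\end{bmatrix}.$$

The model gain $K$ contains no physical parameter. The $2\times2$ minors of $\partial P$ are $(\vartheta_c-\vartheta_h)/F$, $1/F$, and $1/F$, and those of $K$ are $-2$, $1$, and $1$. The only entry whose sign is in doubt is the one containing $\vartheta_h-\vartheta=((\vartheta_h-\vartheta_c)u_2-u_3)/F$. Compatibility and matching are thus both equivalent to

$$\max u_3<\min(\vartheta_h-\vartheta_c)\cdot\min u_2 .$$

Below this threshold, slowly tuned staged MPC drives the tank to its true optimum for every simple specification. Above it, the hot feed can cool the tank, and Theorem 1 gives a steady state with offset.

### 7.2 Distillation column

The column of Skogestad et al. (1988) has

$$K=\begin{bmatrix}0.878&-0.864\\1.082&-1.096\end{bmatrix},\qquad\delta^*\approx0.014.$$

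Independent relative errors of 0.73% in the four gains can reverse the determinant. In contrast, actuator errors $\partial P=K\operatorname{diag}(k_1,k_2)$ with any $k_1,k_2>0$ preserve every sign, so the staged update tolerates them.

Now change the last entry of the model to $-0.864\cdot1.082/0.878\approx-1.065$. The model becomes singular and its margin is $0.864$. The new ball contains the ball of radius $0.83$ around the original gain. The price is that two simultaneous composition setpoints need no longer be met.

### 7.3 Separated gains are needed

Take the static model $y=u+d$ and the static plant $y=K_{\rm P}u$, with $0$ interior to $\mathbb U$ and

$$K_{\rm P}=\begin{bmatrix}1&0&\gamma\\ \gamma&1&0\\0&\gamma&1\end{bmatrix},\qquad\gamma>2.$$

The principal minors of every mixed map are $1$ or $1+\gamma^3$, so Theorem 2 applies. With zero output setpoints and $L=\operatorname{diag}(l_1,l_2,l_3)$, $l_i>0$, the direct update gives $\hat d^+=(I_3-LK_{\rm P})\hat d$ near the origin. Stability requires $\prod_i(s+l_i)+\gamma^3l_1l_2l_3$ to be Hurwitz. By Routh's test,

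$$1+\gamma^3<\Big(\sum_il_i\Big)\Big(\sum_i1/l_i\Big)\le9\,\frac{\max_il_i}{\min_il_i}.$$

Equal gains fail however small they are. If such a cycle may occur on any three of $p$ channels, a diagonal gain that handles all cases must have a spread that grows exponentially with $p$.

## 8 Conclusions

For stable plants and models with a fixed sign pattern, the mismatch that offset-free MPC can tolerate under all admissible specifications is determined by the signs of the steady-state gain minors. Agreement of the nonzero minors is equivalent to global robust stability under a suitable tuning. Given that, agreement of the zero minors is equivalent to optimality for the plant under all simple specifications.

The results have limits. They do not contain the theorem of Kuntz and Rawlings (2024), which allows unstable plants and general estimators. The gains are low, and the rate in Lemma 1 is conservative. Limits other than $u\in\mathbb U$ may be violated in transients. Necessity refers to all specifications, so one fixed specification may tolerate more mismatch. We do not know whether the direct update with some full matrix $L$ is RES under compatibility alone.

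## Appendix A Proofs of the stability lemmas

### A.1 Proof of Lemma 1

Let $\mu:=c/(8C)$, $V:=\sum_i\mu^i\varepsilon^{-i}s_i$, and $\Sigma:=\sum_i\mu^is_i$. Since $\sum_{i>j}\mu^i\le2\mu^{j+1}$ and $\sum_i\mu^i\le2$, (11) gives

$$V^+-V\le-c\Sigma+2C\mu\Sigma+2C\varepsilon S+C''v,$$

where $C'':=C\sum_i\mu^i\varepsilon^{-i}$. We have $2C\mu=c/4$ and $2C\varepsilon S\le(c/4)\mu^nS\le(c/4)\Sigma$. Also $\Sigma\ge\varepsilon^nV$. Hence $V^+\le\lambda V+C''v$. The claim follows by iteration, since $V$ and $S$ are bounded by multiples of each other. $\square$

### A.2 Proof of Lemma 2

Fix $(\theta,\alpha)$. Apply Brouwer's theorem to the first $i$ coordinates of $\theta-\Psi$, with $\theta_{>i}$ fixed. This gives $\theta^i\in\Theta$ with $\theta^i_{>i}=\theta_{>i}$ and $\Psi_{\le i}(\theta^i,\alpha)=0$. By (12), $\theta^i$ is unique and is Lipschitz in $(\theta_{>i},\alpha)$. Set $\theta^0:=\theta$, $\theta^*:=\theta^n$, and $\pi_i:=\theta^i_i$.

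The points $\theta^{i-1}$ and $\theta^i$ both annihilate $\Psi_{\le i-1}$. They agree after coordinate $i$ and differ by $\sigma_i$ in coordinate $i$. So (12) at index $i-1$ gives $|\theta^{i-1}-\theta^i|\le C|\sigma_i|$, which is trivially true for $i=1$. Therefore

$$|\theta-\theta^i|\le C\sum_{j\le i}|\sigma_j|.\tag{16}$$

Each $\sigma_i$ is Lipschitz in $\theta$ and vanishes at $\theta^*$. This proves the first part of (13).

With $\theta_{>i}$ and $\alpha$ fixed, regard $\psi:=\Psi_i(\theta^{i-1},\alpha)$ as a continuous function of $t=\theta_i$. Lipschitz continuity and (12) at index $i$ give

$$c|t-\pi_i|\le|\psi(t)|\le C|t-\pi_i|.$$

To find the sign of $\psi$, let $t>\pi_i$, and let $t'$ be the larger of $t$ and the upper end of the $i$th side of $\Theta_0$. Since $t'-\psi(t')$ lies in that side, $\psi(t')\ge0$. As $\psi$ has no zero in $(\pi_i,t']$, we get $\psi(t)>0$. The case $t<\pi_i$ is symmetric.

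Thus $\psi=a_i\sigma_i$ with $a_i\in[c,C]$. Finally, $|\Psi_i(\theta,\alpha)-\psi|\le C|\theta-\theta^{i-1}|$, and (16) completes the proof. $\square$

## Appendix B Proofs for the steady-state target problem

Let $E:=\begin{bmatrix}I_m\\K\end{bmatrix}$ and $Z_H(u):=(u,H(u))$. A vector $\zeta$ *conforms* to $\delta\in\mathbb R^{m+p}$ if $\zeta_e\delta_e>0$ whenever $\zeta_e\ne0$. Define the cone

$$\mathcal C:=\{\delta\ :\ \text{no nonzero }\zeta\in\operatorname{range}E\text{ conforms to }\delta\}.$$

A nonzero vector in $\operatorname{range}E$ is *elementary* if its support is minimal. Every nonzero vector of a subspace has an elementary vector that conforms to it (Rockafellar, 1969). Every nonzero vector in $\operatorname{range}E$ has a nonzero input entry.

We also use the following fact. Let $A\in\mathbb R^{p\times m}$, let $B$ be a set of variables, and let $J$ be a set of inputs with $|B|=|J|$. If $B$ contains an input outside $J$, the minor below is zero. Otherwise

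$$\det\begin{bmatrix}I_m\\A\end{bmatrix}_{BJ}=\pm\det A_{I,\,J\setminus B},\tag{17}$$

where $I$ is the set of outputs in $B$. The sign depends only on $(B,J)$, and an empty determinant is $1$.

**Lemma 3 (Monotone curves).** Let $H$ match $K$, let $\zeta$ be elementary, and let $u\in\mathbb U$ satisfy $u+t\zeta_{\le m}\in\mathbb U$ for small $t>0$. Then there is a curve in $\mathbb U$ starting at $u$ along which each entry of $Z_H$ is strictly increasing, constant, or strictly decreasing according to the sign of that entry of $\zeta$.

*Proof.* By minimality, the rows of $E$ on which $\zeta$ vanishes have rank $m-1$. Let $B$ index $m-1$ independent ones. Define a continuous vector field $v$ on $\mathbb U$ by

$$a^\top v(\tilde u)=\det\begin{bmatrix}\partial Z_H(\tilde u)_{B\,\cdot}\\a^\top\end{bmatrix}\quad\text{for all }a\in\mathbb R^m.$$

The same formula with $E$ in place of $\partial Z_H$ gives $v_K\ne0$ with $(Ev_K)_B=0$. So $Ev_K$ is a nonzero multiple of $\zeta$. By (17) and matching, $\partial Z_H(\tilde u)v(\tilde u)$ has the same entrywise signs as $Ev_K$ for all $\tilde u$. After negating $v$ if necessary, these are the signs of $\zeta$.

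By Peano's theorem, the equation $\dot{\tilde u}=v(\operatorname{proj}_{\mathbb U}\tilde u)$ has a solution starting at $u$. Each input moves according to the sign of its entry in $\zeta$, so the solution stays in $\mathbb U$ for a short time. It is the required curve. $\square$

**Lemma 4 (Exchange).** Let $H$ and $H'$ match $K$. Suppose that the specification is simple, or that both maps are affine with Jacobian $K$. Let $z=Z_H(u)$ and $z'=Z_{H'}(u')$, where $u$ and $u'$ lexicographically minimize $V_s(Z_H(\cdot),b)$ and $V_s(Z_{H'}(\cdot),b')$ over $\mathbb U$. Then $z'-z-\eta\in\mathcal C$ for some $\eta$ with $|\eta|_\infty\le|b-b'|_\infty$.

*Proof.* Obtain $\delta$ by moving each entry of $z'-z$ toward zero by $|b-b'|_\infty$, stopping at zero. We show that $\delta\in\mathcal C$.

Suppose instead that an elementary $\zeta$ conforms to $\delta$. By Lemma 3, we can move $z$ with the signs of $\zeta$ and $z'$ with the signs of $-\zeta$, each on its own graph. For a goal on a variable $e$ with $\zeta_e\ne0$, the arguments $a=z_e-b_l$ and $a'=z'_e-b'_l$ satisfy $(a'-a)\zeta_e>0$. These arguments therefore move toward each other. All other arguments stay fixed. Some input moves, so some tie-breaking goal is not constant.

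*Simple specification.* By convexity, on a short initial piece of either curve, each goal is strictly increasing, constant, or strictly decreasing. Consider the first rank that is nonconstant on at least one curve. By optimality it decreases on neither, so it increases on one. But a convex function that increases on leaving $a$ toward $a'$ decreases on leaving $a'$ toward $a$, and likewise with $a$ and $a'$ exchanged. This is a contradiction.

*Affine maps.* Use the lines $z+t\zeta$ and $z'-t\zeta$. For small $t>0$, convexity gives

$$g_l(a+t\zeta_e)+g_l(a'-t\zeta_e)\le g_l(a)+g_l(a').$$

The two changes in $V_s$ thus have an entrywise nonpositive sum. Both are lexicographically nonnegative by optimality, so both vanish for all small $t$. This contradicts the nonconstant tie-breaking goal. $\square$

**Lemma 5 (Cone inequality).** Let $H$ be compatible with $K$, and set $\chi:=\chi(H)$ and $\Lambda:=\max_{\mathbb U}\|\partial H\|$. Let $u,u'\in\mathbb U$ and $\eta=(\eta_u,\eta_y)$ satisfy $Z_H(u')-Z_H(u)-\eta\in\mathcal C$. Then

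$$|u'-u|\le\chi|\eta_y|+(1+\chi\Lambda)|\eta_u|.\tag{18}$$

*Proof.* Write $Z:=Z_H$ and $\delta:=Z(u')-Z(u)-\eta$.

*Step 1: weights.* We may assume that $E^\top\Omega\delta=0$ for some positive diagonal matrix $\Omega$. This is clear if $\delta=0$. Otherwise, the vectors of unit $1$-norm that conform to $\delta$ form a simplex disjoint from $\operatorname{range}E$. Strict separation gives $\nu$ with $E^\top\nu=0$ and $\nu_e\delta_e>0$ whenever $\delta_e\ne0$.

For those $e$, set $\Omega_{ee}:=\nu_e/\delta_e$. For the others, replace $\delta_e=0$ by $\tau\nu_e$ and set $\Omega_{ee}:=1/\tau$, where $\tau>0$. Then $\Omega\delta=\nu$. The corresponding change in $\eta$ vanishes as $\tau\to0$, and (18) is continuous in $\eta$. Membership in $\mathcal C$ is not used again.

*Step 2: a path from $u$ to $u'$.* For $t\in[0,1]$ define

$$\Gamma_t(v):=E^\top\Omega\big(Z(v)-Z(u)-t\eta\big).$$

Then $\Gamma_0(u)=0$ and $\Gamma_1(u')=0$. By the Cauchy–Binet formula, the principal minor of $\partial\Gamma_t$ on $J$ is

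$$\sum_B\det E_{BJ}\,\det\Omega_{BB}\,\det\partial Z_{BJ}.$$

By (3) and (17), all terms are nonnegative, and the term $B=J$ is positive.

We use the following result (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973). If a differentiable map $\Gamma$ on a box has a Jacobian with positive principal minors everywhere, then for any $v\ne v'$ there is a $j$ with $(v'_j-v_j)(\Gamma_j(v')-\Gamma_j(v))>0$.

By Brouwer's theorem, the equation $v=\operatorname{proj}_{\mathbb U}(v-\Gamma_t(v))$ has a solution. Because $\mathbb U$ is a box, solutions $v$ at $t$ and $v'$ at $t'$ satisfy

$$(v'_j-v_j)\big(\Gamma_{t',j}(v')-\Gamma_{t,j}(v)\big)\le0\quad\text{for all }j.\tag{19}$$

Taking $t=t'$ shows that the solution $v(t)$ is unique. It is continuous because its graph is compact, and $v(0)=u$, $v(1)=u'$.

*Step 3: the length of the path.* Let $t'=t+\Delta t$, and let $J$ be the support of $\Delta v:=v(t')-v(t)$. Assume $J$ is nonempty. Let $M$ be the average of $\partial Z$ over the segment from $v(t)$ to $v(t')$. By (19), there are numbers $a_j\ge0$ with

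$$[E^\top\Omega(M\Delta v-\eta\,\Delta t)]_j=-a_j\Delta v_j,\qquad j\in J.$$

Obtain $\tilde\Omega$ by adding $a_j$ to $\Omega_{jj}$ for each $j\in J$, and set $\tilde\eta:=\tilde\Omega^{-1}\Omega\eta$. Then $\tilde\eta_y=\eta_y$ and $|\tilde\eta_u|\le|\eta_u|$. The input rows of both $E$ and $M$ form the identity, so

$$E_{\cdot J}^\top\tilde\Omega M_{\cdot J}\,\Delta v_J=E_{\cdot J}^\top\tilde\Omega\tilde\eta\,\Delta t.$$

As $\Delta t\to0$, $M-\partial Z(v(t))\to0$ uniformly in $t$. For small $\Delta t$, the weight $\mu_B:=\det E_{BJ}\det\tilde\Omega_{BB}\det M_{BJ}$ is therefore positive whenever $\det E_{BJ}\ne0$. Apply Cramer's rule and expand the numerator and denominator by Cauchy–Binet. This gives

$$\Delta v_J=\Delta t\ \frac{\sum_B\mu_B\,M_{BJ}^{-1}\tilde\eta_B}{\sum_B\mu_B},$$

with both sums over the sets $B$ for which $\det E_{BJ}\ne0$.

The vector $M_{BJ}^{-1}\tilde\eta_B$ agrees with $\tilde\eta_u$ on the inputs in $B$. Its other entries solve a square system whose matrix is the average of $\partial H_{I,J\setminus B}$, where $K_{I,J\setminus B}$ is nonsingular by (17). The right side of that system has norm at most $|\eta_y|+\Lambda|\eta_u|$. Hence

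$$|\Delta v|\le\big(|\eta_u|+(\chi+o(1))(|\eta_y|+\Lambda|\eta_u|)\big)\,|\Delta t|$$

uniformly in $t$. Summing over ever finer partitions of $[0,1]$ proves (18). $\square$

**Proof of Proposition 1.** Apply Lemma 4 to the maps $G+d$ and $G+d'$. Here $z=Z_H(u)+(0,\rho)$ and $z'=Z_H(u')+(0,\rho')$, so

$$Z_H(u')-Z_H(u)-\big(\eta-(0,\rho'-\rho)\big)\in\mathcal C,\qquad|\eta|_\infty\le|b-b'|_\infty .$$

Lemma 5 now gives (14). $\square$

## Appendix C Proofs of offset-free MPC stability

### C.1 Regulator and plant

**Lemma 6 (Fast subsystem).** Suppose Assumption 1 holds, and let $\beta=(u_s,\hat d,b)$ and $w$ be arbitrary sequences. There is a function $s_0(x_{\rm P},\hat x,\beta,w)$, bounded above and below by positive multiples of $|x_{\rm P}-x_{\rm P,s}(u_s,w)|+|\hat x-x_s(u_s)|$, such that

$$s_0^+\le(1-c)s_0+C\big(|\Delta u_s|+|\Delta\hat d|+|\Delta\alpha|\big),\tag{20}$$

$$u=u_s+O(s_0),\qquad y-h(\hat x,u)=D(u_s,w)+O(s_0).\tag{21}$$

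*Proof.* The choice of $N_f$ gives

$$V_f(f(x,u_s),\beta)-V_f(x,\beta)\le-c_\ell|x-x_s|^q\le-\ell(x,u_s,\beta).$$

Using the constant input $u_s$ in (5) gives $V_N^0\le V_f$. Shifting an optimal sequence and appending $u_s$ gives

$$V_N^0(f(\hat x,u),\beta)\le V_N^0(\hat x,\beta)-\ell(\hat x,u,\beta).$$

So $W:=(V_N^0)^{1/q}$ satisfies $c|\hat x-x_s|\le W\le C|\hat x-x_s|$ and $|u-u_s|\le CW$. For fixed $\beta$, it contracts by a factor $1-c$ at each step.

For fixed $\mathbf u$, the $q$th root of the objective in (5) is the $q$-norm of a vector of Lipschitz functions of $(x,\beta)$. The Lipschitz constants do not depend on $\mathbf u$, and $\mathbb U^N$ is fixed. Hence $W$ is Lipschitz, and

$$W^+\le(1-c)W+C\big(|\Delta u_s|+|\Delta\hat d|+|\Delta\alpha|\big).$$

For the plant, let $\phi_{\rm P}$ solve (1) with constant $(u_s,w)$, and set

$$V:=\sum_{k<N_f}|\phi_{\rm P}(k;x_{\rm P},u_s,w)-x_{\rm P,s}(u_s,w)|.$$

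This function is Lipschitz and lies between $|x_{\rm P}-x_{\rm P,s}|$ and $C|x_{\rm P}-x_{\rm P,s}|$. Under the input $u_s$ it decreases by at least $|x_{\rm P}-x_{\rm P,s}|/2$. Under the actual input, therefore,

$$V^+\le(1-c)V+C_1W+C(|\Delta u_s|+|\Delta w|)$$

for some $C_1>0$. Taking the same $c$ in both recursions, $s_0:=V+(2C_1/c)W$ satisfies (20). Lipschitz continuity of $h_{\rm P}$ and $h$ gives (21). $\square$

### C.2 Proof of Theorem 1

**(a) implies (b):** By compactness, $\chi(P(\cdot,w))$ is bounded over $\mathbb W$. Apply (14) with $H=P(\cdot,w)$ to steady states at $\alpha$ and $\alpha'$. The residuals are $0$ and $P(u',w')-P(u',w)$, so $|u-u'|\le C|\alpha-\alpha'|$. By (9), the same type of bound holds for the disturbances.

**(a) implies (d):** For $\theta\in\mathbb U$, set

$$u^j:=T^j(D(\theta,w),\theta,b),\qquad\Psi_j(\theta,\alpha):=\theta_j-u^j_j .$$

Then $\Psi$ is Lipschitz and $\theta-\Psi\in\mathbb U$. We verify (12).

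The point $u^j$ remains optimal when input $j$ is also held, at the value $u^j_j$. That problem differs from the one defining $u^{j-1}$ in a single level, by $|\Psi_j|$. Remark 3 gives $|u^j-u^{j-1}|\le C|\Psi_j|$. Since $u^0=\theta$,

$$|u^i-\theta|\le C|\Psi_{\le i}(\theta,\alpha)|.\tag{22}$$

In particular, $\Psi_{\le i}(\theta',\alpha')=0$ implies $\theta'=T^i(D(\theta',w'),\theta',b')$.

Compare this target with $u^i$ by (14), taking $H=P(\cdot,w)$. The residual of $u^i$ is $D(\theta,w)-D(u^i,w)$, which is $O(|\Psi_{\le i}|)$ by (22). The residual of $\theta'$ is $P(\theta',w')-P(\theta',w)$. The levels differ by at most $|b-b'|_\infty+|\theta_{>i}-\theta'_{>i}|$. Together with (22), this proves (12). Lemma 2 applies, and by (22) with $i=m$, its zero $\theta^*$ is the steady-state input.

Along the closed loop, take $\theta=u_s$ and define

$$s_1:=|\hat d-D(u_s,w)|,\qquad s_{j+1}:=|\sigma_j|\quad(j=1,\dots,m),\qquad S:=\sum_{i=0}^{m+1}s_i .$$

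Then $c|\xi-\xi^*|\le S\le C|\xi-\xi^*|$. By (6), (8), (21), and Remark 3,

$$\Delta\hat d=-\varepsilon\big(\hat d-D(u_s,w)+O(s_0)\big),\qquad\Delta u_{s,j}=-\varepsilon^{j+1}\big(\Psi_j(u_s,\alpha)+O(s_1)\big).$$

Thus $|\Delta\hat d|\le C\varepsilon S$ and $|\Delta u_{s,j}|\le C\varepsilon^{j+1}S$. The function $\pi_j$ depends only on $\alpha$ and the slower targets, so $|\Delta\pi_j|\le C\varepsilon^{j+2}S+C|\Delta\alpha|$.

Take $\varepsilon$ small enough that $\varepsilon a_j\le1$ for all the coefficients in (13). Then (20) and (13) give

$$\begin{aligned}
s_0^+&\le(1-c)s_0+C\varepsilon S+C|\Delta\alpha|,\\
s_1^+&\le(1-\varepsilon)s_1+C\varepsilon s_0+C\varepsilon^2S+C|\Delta\alpha|,\\
s_{j+1}^+&\le(1-c\varepsilon^{j+1})s_{j+1}+C\varepsilon^{j+1}\sum_{i\le j}s_i+C\varepsilon^{j+2}S+C|\Delta\alpha|.
\end{aligned}$$

This is (11) with $n=m+1$ and constants independent of the specification. Lemma 1 gives (10).

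**(d) implies (c):** This is immediate.

**(c) implies (b):** Every steady state is an equilibrium, so (10) with constant $\alpha$ forces uniqueness. Next, start at $\xi^*(\alpha)$ with $\alpha(0)=\alpha$ and $\alpha(1)=\alpha'$. Then $\xi(1)=\xi^*(\alpha)$, and (10) gives $|\xi^*(\alpha)-\xi^*(\alpha')|\le C_\xi|\alpha-\alpha'|$. So $d^*$ is Lipschitz, and so is $u^*=T(d^*,b)$.

**Square specifications:** For $|I|=|J|$, consider the simple specification whose ranks, in order,

1. hold the inputs outside $J$,
2. impose lower and upper limits on the inputs in $J$,
3. assign setpoints $r$ to the outputs in $I$, and
4. break ties.

Let $\mathbb U^\circ\subseteq\mathbb U$ be the box, assumed nonempty, that is defined by the first two groups. All targets lie in $\mathbb U^\circ$. If $\det K_{IJ}\ne0$, then

$$u\in\mathbb U^\circ\ \text{ and }\ G_I(u)+d_I=r\quad\Longrightarrow\quad u=T(d,b).\tag{23}$$

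Indeed, $u':=T(d,b)$ must also meet the setpoints. So $Z_G(u')-Z_G(u)$ vanishes on the inputs outside $J$ and the outputs in $I$. Any conforming vector in $\operatorname{range}E$ vanishes there too, and is zero because $K_{IJ}$ is nonsingular. The difference thus lies in $\mathcal C$, and Lemma 5 gives $u'=u$.

By (23), every $u\in\mathbb U^\circ$ is a steady-state input for the setpoints $r=P_I(u,w)$.

**A minor of the wrong sign:** By continuity, the wrong sign occurs at some $(u^\circ,w)$ with $u^\circ$ interior to $\mathbb U$. Use the square specification with $r=P_I(u^\circ,w)$. Take $\mathbb U^\circ$ to be a $|J|$-dimensional box centered at $u^\circ$, small enough that $P_I(\cdot,w)$ is injective on it. The steady-state inputs are the fixed points of the continuous map

$$\Phi(u):=T(D(u,w),b),\qquad\Phi:\mathbb U^\circ\to\mathbb U^\circ,$$

and $u^\circ$ is one of them.

By (23) and the inverse function theorem, for $u$ near $u^\circ$, $\Phi(u)$ is the differentiable local solution of $G_I(\Phi)=r-D_I(u,w)$. In the coordinates $J$,

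$$I_{|J|}-\partial\Phi(u^\circ)=\partial G_{IJ}(u^\circ)^{-1}\,\partial P_{IJ}(u^\circ,w),$$

and this matrix has negative determinant. So $u^\circ$ is a zero of index $-1$ of the map $u\mapsto u-\Phi(\operatorname{proj}_{\mathbb U^\circ}u)$ on $\mathbb R^{|J|}$.

That map differs from the identity by a bounded function, so it has degree $+1$ on large balls. It must have another zero, which is a second fixed point of $\Phi$. By injectivity, $P_I\ne r$ there. This proves the last claim of the theorem.

**(b) implies (a):** Let $\det K_{IJ}\ne0$, and use the square specification with the limits of $\mathbb U$. Let $u,u'\in\mathbb U$ agree outside $J$. They are the steady-state inputs for the setpoints $P_I(u,w)$ and $P_I(u',w)$. By (b),

$$|u-u'|\le C_2|P_I(u,w)-P_I(u',w)|,$$

with $C_2>0$ independent of $u$, $u'$, and $w$. Hence $\underline\sigma(\partial P_{IJ})\ge1/C_2$ at interior points, and everywhere by continuity. The minor is therefore nonzero. It cannot have the wrong sign, because that would give two steady states. $\square$

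### C.3 Proof of Theorem 2

Let $\Theta=\mathbb R^p$ and $\Psi(d,\alpha):=d-D(T(d,b),w)$. This map is Lipschitz, and $d-\Psi$ is bounded.

Suppose $\Psi_{\le i}(d',\alpha')=0$, and let $u=T(d,b)$ and $u'=T(d',b')$. For $H=H^i(\cdot,w)$, the residuals in (14) are

$$\rho=\big(\Psi_{\le i}(d,\alpha),\,d_{>i}\big),\qquad\rho'=\big(P_{\le i}(u',w')-P_{\le i}(u',w),\,d'_{>i}\big).$$

So $|u-u'|$ is bounded by the right side of (12). The identity

$$d_{\le i}-d'_{\le i}=\Psi_{\le i}(d,\alpha)+D_{\le i}(u,w)-D_{\le i}(u',w')$$

then proves (12). Lemma 2 applies, and its zero is $d^*(\alpha)$.

Take $\theta=\hat d$, $s_i:=|\sigma_i|$ for $i\ge1$, and $S:=\sum_{i=0}^ps_i$. Again $c|\xi-\xi^*|\le S\le C|\xi-\xi^*|$. By (21),

$$\Delta\hat d_i=-\varepsilon^i\big(\Psi_i(\hat d,\alpha)+O(s_0)\big).$$

It follows that $|\Delta u_s|+|\Delta\hat d|\le C\varepsilon S+C|\Delta\alpha|$ and $|\Delta\pi_i|\le C\varepsilon^{i+1}S+C|\Delta\alpha|$. For small $\varepsilon$, (20) and (13) give (11) with $n=p$. Lemma 1 completes the proof. $\square$

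### C.4 Proof of Theorem 3

Let $z:=(u^*,P(u^*,w))$. This point lies on the graphs of both $P(\cdot,w)$ and $G+d^*$, and it is optimal on the second.

**Part (a):** Let $\mathcal S$ be the nonempty compact set of inputs with the stated property. Take $u'\in\mathcal S$ closest to $u^*$, and let $z':=(u',P(u',w))$. Suppose $u'\ne u^*$. Lemma 5 shows that $z'-z\notin\mathcal C$, so some elementary $\zeta$ conforms to $z'-z$.

Move $z$ with the signs of $\zeta$ on the model graph. No goal in the first $t$ ranks increases, because each moving variable approaches a minimizer of its goals. By optimality, none of these goals decreases. By convexity, each such goal on a moving variable is then minimal on the whole interval between $z_e$ and $z'_e$.

Now move $z'$ with the signs of $-\zeta$ on the plant graph, which is possible because the plant matches $K$. The input stays in $\mathcal S$ and gets closer to $u^*$, a contradiction.

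**Part (b):** Let $z'$ be optimal on the plant graph. Lemma 4, with the maps $G+d^*$ and $P(\cdot,w)$ and equal levels, gives $z'-z\in\mathcal C$. Both points lie on the plant graph, so Lemma 5 gives $z'=z$.

**Part (c):** There are $I$, $J$, $w$, and an interior point $u^\circ$ with $\det K_{IJ}=0\ne\det\partial P_{IJ}(u^\circ,w)$. Use the square specification with $r=P_I(u^\circ,w)$ and $u_{{\rm sp},j}\ne u^\circ_j$ for all $j$. Choose $\mathbb U^\circ$ to be a $|J|$-dimensional box centered at $u^\circ$ on which $P_I(\cdot,w)$ is injective. Then $u^\circ$ is the unique optimum of the plant.

Since $K_{IJ}$ is singular, some elementary $\zeta$ vanishes on the inputs outside $J$ and the outputs in $I$. The model curves from $u^\circ$ with the signs of $\pm\zeta$ leave every rank before the tie-breakers unchanged. One of the two improves the first tie-breaker that changes. Hence $u^\circ\ne T(D(u^\circ,w),b)$, and so $u^*\ne u^\circ$. $\square$

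### C.5 Proof of Theorem 4

**Part (a):** Let $\delta:=\max\|\partial P-K\|<\delta^*$. Since $\chi(G)=1/\delta^*$, (14) shows that $d\mapsto D(T(d,b),w)$ is a contraction with factor $\delta/\delta^*$. Its fixed point $d^*(\alpha)$ is Lipschitz. With $s_1:=|\hat d-d^*(\alpha)|$, (6) and (21) give

$$s_1^+\le\big(1-(1-\delta/\delta^*)\varepsilon\big)s_1+C\varepsilon s_0+C|\Delta\alpha|.$$

Also $|\Delta u_s|+|\Delta\hat d|\le C\varepsilon(s_0+s_1)+C|\Delta\alpha|$. Together with (20), this is (11) with $n=1$, and Lemma 1 gives (10).

**Part (b):** Let $K_{IJ}$ attain (15), and choose unit vectors $a,v$ with $K_{IJ}v=\delta^*a$. Obtain $K_{\rm P}$ from $K$ by subtracting $\delta av^\top$ from this block. Then

$$\|K_{\rm P}-K\|=\delta,\qquad\det(K_{\rm P})_{IJ}=(1-\delta/\delta^*)\det K_{IJ}.$$

Apply Theorem 1 to the static plant $y=K_{\rm P}u$. $\square$
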